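# Over-smoothing Need Not Be Fatal: Graph Attention Can Classify at Every Depth, but Only through Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention with bounded scores is known to over-smooth: differences between node features decay exponentially with depth. This paper asks whether the *predictions* must then collapse to a single class. For graph convolution, and for every continuous attention score, arbitrarily small relative errors can force such a collapse from any input. We show that the sign attention of Ma et al. (2025) behaves differently at every intensity $t>0$. There are a connected non-bipartite graph and an open set of inputs on which its predictions never collapse, even with small adversarial errors in every layer. In the Contextual Stochastic Block Model (CSBM) with $n$ nodes and average degree $d$, adding $O(\sqrt{nd})$ data-independent virtual nodes gives perfect node classification at *all depths simultaneously*, although the network over-smooths. We also prove that on any such graph, predictions that survive are chaotic, with entropy produced at least as fast as the features are smoothed. Finally, surviving predictions can run Boolean networks, so predicting them is PSPACE-hard.

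## 1 Introduction

Graph Convolutional Networks (GCNs) and Graph Attention Networks (GATs) replace the feature of each node by an average over its neighbors. Repeated averaging makes the features agree. This is called *over-smoothing*, and it is the usual explanation for the failure of deep networks at node classification.

Ma et al. (2025) study this effect for a very simple GAT. An edge receives score $t$ if its endpoints have the same sign and $-t$ otherwise, and a node is classified by the sign of its final feature. In the CSBM at high signal-to-noise ratio (SNR), they show that an intensity $t$ growing with $n$ postpones over-smoothing for order $n$ layers. No finite intensity postpones it forever.

Their measure of over-smoothing depends on the scale of the features, whereas their attention score and their classifier do not. The network could therefore keep working while its features shrink. **Must the predictions of a graph attention network collapse when its features over-smooth?**

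There is a good reason to expect so. The features converge to a common value, and the predictions become unanimous unless that value is exactly zero. A small constant added to the input passes through each layer unchanged until some sign changes, while everything else decays. Survival thus appears to require an input on an exceptional hypersurface.

We show that sign changes can supply the missing correction. On suitable graphs, attention senses the common offset and pushes it back, indefinitely.

**Main Contributions**

- Continuous scores cannot prevent collapse robustly (Theorem 1), but sign attention can, for every $t>0$ (Theorem 2). To our knowledge, this is the first example in which softmax averaging with bounded scores, on a connected non-bipartite graph, escapes even *normalized* over-smoothing on an open set of inputs.
- With virtual nodes, a constant intensity gives perfect node classification in the CSBM at every depth (Theorem 3). The layer itself is unchanged.
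- Survival forces sensitive dependence on the input, positive entropy and aperiodicity (Theorem 4).
- Surviving predictions can simulate any bounded-degree network of NOR gates (Theorem 5).

### 1.1 Related Works

Wu et al. (2023) prove exponential over-smoothing for a broad class of attention networks. Roth and Liebig (2023) and Zhang et al. (2026) point out that unnormalized measures confuse shrinking with smoothing, and they prove collapse for scale-free measures. The closest statement to our question is Proposition 5.7 of Roth and Liebig. It asserts that the normalized Dirichlet energy vanishes in probability when the aggregation matrices are row-stochastic, supported on one ergodic graph, and bounded below on its edges. Our matrices have all three properties. Theorem 2 shows that the conclusion can fail when the matrices are computed from the features.

Known remedies modify the layer, for example by centering (Zhao and Akoglu, 2020), by deleting the top eigenvector (Wang et al., 2024), or by residual connections and normalization (Scholkemper et al., 2025). Here every update remains a convex combination of neighboring features. Virtual nodes were used in message passing by Gilmer et al. (2017).

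Three ideas from dynamics and control are relevant. Chazelle (2015) obtains chaos and universal computation from averaging systems whose directed communication graph is programmed as a function of the state. Our graph is fixed and undirected, our rule is prescribed, and our features always converge. Theorem 4 adapts the volume argument behind data-rate theorems for quantized feedback (Delchamps, 1990; Nair and Evans, 2004). Our construction also uses the familiar engineering device of *dither*, an oscillation that cancels hysteresis.

## 2 Preliminaries and Problem Setup

**Notations:** Graphs are finite, simple, undirected and unweighted. A graph is *ergodic* if it is connected and not bipartite. We write $N$ for its number of nodes, $\mathcal N_i$ for the neighbors of node $i$, and $P$ for its random-walk matrix. Absolute values and signs act entrywise. Let $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$.

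### 2.1 Contextual Stochastic Block Model (CSBM)

The labels $y_1,\dots,y_n$ are independent uniform signs. Two nodes are joined with probability $p$ if their labels agree and with probability $q$ otherwise. The features are $X_i\sim N(y_i\mu,\sigma^2)$, with $\mu>0$. Given the labels, all edges and features are independent. Put

$$d=\frac{n(p+q)}2,\qquad \lambda=\frac{p-q}{p+q},\qquad \mathrm{SNR}=\frac\mu\sigma .$$

The structure noise of Ma et al. (2025) is $1/\lambda$.

### 2.2 Graph Convolution and Graph Attention Mechanism

A score $\Psi:\mathbb R^2\to\mathbb R$ defines the layer

$$T(x)_i=\frac{\sum_{j\in\mathcal N_i}e^{\Psi(x_i,x_j)}x_j}{\sum_{j\in\mathcal N_i}e^{\Psi(x_i,x_j)}}.$$

Graph convolution is the case $\Psi=0$, where $T=P$. Except in Theorem 1, we use the *sign attention* of Ma et al.:

$$\Psi(a,b)=\begin{cases}t,&ab\ge0,\\-t,&ab<0.\end{cases}$$

The *exact orbit* of an input $x^0$ is given by $x^{l+1}=T(x^l)$. The prediction at depth $l$ is $s^l=\operatorname{sgn}(x^l)$. Following Ma et al., let $\gamma(x)=N^{-1/2}\|x-\bar x\mathbf 1\|_2$, where $\bar x$ is the mean entry. Over-smoothing means that $\gamma(x^l)\le Ce^{-cl}\gamma(x^0)$ for constants $C,c>0$.

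### 2.3 Collapse of Predictions

**Definition 1.** A sequence $(x^l)$ *collapses* if $s^l$ is a constant vector for some $l$. Otherwise it *survives*.

Exact symmetry can cause survival even for a GCN. To exclude such fragile examples, we allow errors of small relative size in every layer.

**Definition 2.** A sequence $(x^l)$ is an *$\eta$-orbit* if $|x^{l+1}-T(x^l)|\le\eta P|x^l|$ entrywise for all $l$.

The errors may be adversarial. The exact orbit is an $\eta$-orbit for every $\eta$.

## 3 Main Results

Sections 3.1 and 3.2 compare continuous scores with sign attention. Section 3.3 treats the CSBM, and Section 3.4 describes surviving predictions. For the CSBM we keep the density assumption of Ma et al.

**Assumption 1.** $p>q$ and $q=\Omega(\log^2 n/n)$.

### 3.1 Can Continuous Attention Prevent Collapse?

**Theorem 1.** *Let the graph be ergodic and let $\Psi$ be continuous. For every input and every $\eta>0$, some $\eta$-orbit collapses. If $\Psi=0$, the exact orbit collapses for every input outside a hyperplane.*

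This elementary fact covers the mechanism of Fountoulakis et al. (2023), which sign attention was introduced to approximate. A continuous score becomes uniform as the features shrink, so the network eventually acts as a GCN.

### 3.2 Can Sign Attention Prevent Collapse?

**Theorem 2.** *For every $t>0$ there are an ergodic graph, a nonempty open set of inputs and an $\eta>0$ such that every $\eta$-orbit starting in this set survives and satisfies*

$$\gamma(x^l)\ge\tfrac14\|x^l\|_\infty>0\qquad\text{for all }l\ge0.$$

For the exact orbits, the consensus value is therefore zero on an entire open set. Since $T(cx)=cT(x)$, inserting nonzero scalar weights between the layers changes neither conclusion.

#### 3.2.1 Discussions

We call the graph in Theorem 2 a *pacemaker*. It has eight blocks of equal size. Two of them form a complete bipartite *clock*, whose signs alternate with depth. The other six keep the offset of the clock small relative to its decaying amplitude.

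The difficulty is that attention with $t>0$ reinforces existing signs, while stabilization needs negative feedback. Three effects combine to produce it.

- **Inversion.** Suppose that a node with a tiny feature turns positive. Its positive neighbors now attend more to a tiny value, so they decrease. Its negative neighbors attend less to that value, so they also decrease.
- **Amplification.** A node joined to the two sides of the clock in the ratio $e^{2t}:1$ loses its tendency to keep its sign on alternate layers. A very weak input can then switch it.
- **Actuation.** A block that holds one sign moves the offset of the clock toward that sign.

A sensor block reads the offset. Its reading is inverted, amplified and returned to the clock. Appendix D gives the construction and the proof.

### 3.3 Perfect Node Classification at Every Depth

**Theorem 3.** *Fix $t>0$ and $\delta>0$. Suppose that Assumption 1 holds and that either*

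*(a) $\mathrm{SNR}=\omega(\sqrt{\log n})$, or*

*(b) $\liminf_n\lambda\mu/\mathbb E|X_1|>\tanh t$.*

*Then one can add $O(\sqrt{nd})$ virtual nodes, giving each original node at most $\delta d$ new neighbors, so that the following holds. The new edges and features are deterministic and depend only on the parameters. There are constants $\eta,c,C>0$, independent of $n$, such that with probability $1-o(1)$ every $\eta$-orbit of the augmented input satisfies*

$$\operatorname{sgn}(x_i^l)=y_i\qquad\text{for all original nodes }i\text{ and all }l\ge1,$$

$$c\|x^l\|_\infty\le\gamma(x^l)\le Ce^{-cl}\gamma(x^0)\qquad\text{for all }l\ge1.$$

Thus the same network over-smooths and classifies perfectly at every depth. When $d=\Theta(\log^2n)$, it uses $O(\sqrt n\log n)$ virtual nodes.

Case (a) is the regime of Theorem 3 of Ma et al., now with constant intensity and unbounded depth. Case (b) covers every constant SNR and bounded structure noise once $t$ is small enough. There a constant fraction of the input signs is wrong, and the network corrects them before preserving them.

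**Remark 1.** Attention and virtual nodes are both needed. By Theorem 1, a GCN collapses almost surely on any ergodic augmentation chosen independently of the features. By Theorem 4 below, sign attention on an ergodic CSBM without augmentation has probability zero of being correct at all large depths, for any finite $t$, provided both classes are nonempty.

### 3.4 What Do Surviving Predictions Look Like?

Fix an ergodic graph and $t\ge0$. Let $C,r>0$ be any constants such that every exact orbit satisfies

$$\operatorname{osc}(x^l)\le Ce^{-rl}\operatorname{osc}(x^0).\tag{1}$$

Such constants exist by Lemma 1.

**Theorem 4.** *Exact orbits have the following properties.*

1. *If $x$ and $x+c\mathbf 1$ both survive and $|c|>Ce^{-rL}\operatorname{osc}(x)$, then their predictions differ at some depth $l\le L$.*
2. *If the input has a bounded density with bounded support and survives with probability $\alpha$, then the Shannon entropy of $(s^0,\dots,s^L)$ is at least $\alpha rL-O(1)$.*
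3. *There is a $\delta_0>0$ such that, for Lebesgue-almost every surviving input and every $k\ge1$, the set $\{l:s^{l+k}\ne s^l\}$ has lower density at least $\delta_0$.*

Outside a null set, the predictions therefore either collapse or never become periodic. In Theorem 3, the virtual nodes carry this irregularity and the original nodes stay fixed.

Other nodes can use the unlimited depth to compute. A *NOR network* is a map $F:\{\pm1\}^k\to\{\pm1\}^k$ given by sets $\mathrm{In}(g)\subseteq[k]$, where $F(b)_g=-1$ exactly when $b_{g'}=1$ for some $g'\in\mathrm{In}(g)$. Its degree is its largest fan-in or fan-out.

**Theorem 5.** *Fix $t>0$ and $\Delta\ge1$. There is an $\eta>0$ with the following property. For every NOR network $F$ with $k$ gates and degree at most $\Delta$, there is an ergodic graph with $O(k^2)$ nodes and marked nodes $v_1,\dots,v_k$. For every $b\in\{\pm1\}^k$ there is an input such that each $\eta$-orbit starting within sup-distance $\eta$ of it survives and satisfies*

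$$s^{4j}_{v_g}=F^j(b)_g\qquad\text{for all }j\ge0,\ g\in[k].$$

*Consequently, for every fixed $t>0$, it is PSPACE-hard to find the prediction at a given node, given an ergodic graph, a rational input and a depth written in binary.*

## 4 Conclusion

For sign attention, over-smoothing of features does not imply collapse of predictions. Any positive intensity can sustain perfect classification, and even general computation, at unlimited depth. The cost is that some predictions must be chaotic.

Our construction establishes possibility and is not a practical architecture, and we report no experiments. Its constants are very large. The virtual nodes in Theorem 3 carry more edges than the original graph, by a constant factor, and they do not lower the SNR needed for classification. We also rely on a clock that changes sign in every layer. It remains open whether robust survival is possible for the lazy update $x\mapsto(x+T(x))/2$.

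## A Outline of Appendices

Appendix B collects elementary facts. Appendices C to G prove Theorems 1 to 5 in order. The main step is Lemma 2 in Appendix D, which is reused for Theorems 3 and 5.

## B Preliminaries for Proofs

The following contraction lemma is standard.

**Lemma 1.** *On an ergodic graph, let $x^{l+1}=M_lx^l$, where the $M_l$ are stochastic matrices whose entries on edges are at least $c>0$. Then $\operatorname{osc}(x^l)\le Ce^{-rl}\operatorname{osc}(x^0)$, with $C,r>0$ depending only on $c$ and the graph, and $x^l$ converges to a constant vector.*

*Proof.* For some $K$, every ordered pair of nodes is joined by a walk of length exactly $K$. A product of $K$ consecutive matrices then has all entries at least $c^K$, so it contracts $\operatorname{osc}$ by the factor $1-c^K$. The intervals $[\min x^l,\max x^l]$ are nested. ∎

Put $\tau=\tanh t$. Since $e^{\pm t}=(1\pm\tau)\cosh t$, sign attention can be written as

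$$T(x)_i=\frac{\sum_{j\in\mathcal N_i}w_{ij}x_j}{\sum_{j\in\mathcal N_i}w_{ij}},\qquad w_{ij}\in[1-\tau,1+\tau],\qquad w_{ij}=1+\tau s_is_j\ \text{ if }x_j\ne0.$$

This includes the case $x_i=0$, where all weights in row $i$ are equal. For real $\rho,s,v$ and $\phi\in\{\pm1\}$, direct expansion gives

$$\begin{aligned}\sum_\pm\frac{1\pm\rho}2(1\pm\tau s\phi)&=1+\rho\tau s\phi,\\ \sum_\pm\frac{1\pm\rho}2(1\pm\tau s\phi)(v\pm\phi)&=(1+\rho\tau s\phi)v+\rho\phi+\tau s.\end{aligned}\tag{2}$$

## C Proof of Theorem 1

Let $\pi$ be the stationary distribution of $P$. Then $P^lx\to(\pi^\top x)\mathbf 1$, which proves the second claim.

For the first claim, assume $\eta\le1$. The exact orbit stays in a compact cube, on which $\Psi$ is bounded. By Lemma 1 it converges to some $c\mathbf 1$. If $c\ne0$, or if some $x^l=0$, it collapses.

Otherwise $0\ne x^l\to0$. Choose $l$ so large that on the cube $\|x\|_\infty\le2\|x^l\|_\infty$, every attention coefficient of every node $i$ is within a factor $1\pm\eta/2$ of $1/|\mathcal N_i|$. On this cube, $|T(x)-Px|\le\frac\eta2P|x|$. Continue the sequence by

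$$x^{l+1}=Px^l+\alpha P|x^l|,\qquad x^{k+1}=Px^k\quad(k>l),$$

with $\alpha\in\{0,\eta/2\}$. This is an $\eta$-orbit with limit $(\pi^\top x^l+\alpha\pi^\top|x^l|)\mathbf 1$. The limit is nonzero for at least one choice of $\alpha$. ∎

## D Proof of Theorem 2

### D.1 The Pacemaker

Let $\zeta>0$ be sufficiently small in terms of $t$. Constants in $O(\cdot)$ depend only on $t$. Set

$$f=\zeta^6,\qquad\kappa=\zeta^7,\qquad\epsilon=\zeta^8,\qquad\eta=\epsilon\kappa=\zeta^{15},$$

$$\xi=\frac{\tau^2}{4-\tau^2},\qquad h=\frac{2\tau}{1+\tau^2},\qquad\rho_W=\frac{\tau+\kappa}{1+\tau\kappa},\qquad\rho_D=\tau+2\xi f.$$

There are eight blocks, each with $m\ge\zeta^{-33}$ nodes. To *join* two blocks with density $\omega$ is to place between them a regular bipartite graph whose degree lies in $[\omega m,(1+2\eta)\omega m]$. This is possible for $\omega\le1$ whenever $\omega m\ge1/(2\eta)$, which holds for all densities below. To *tie* a block with weight $w$ and tilt $\rho$ is to join it to $U_+$ with density $w(1+\rho)/2$ and to $U_-$ with density $w(1-\rho)/2$.

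| Blocks | Role | Edges | Value of $x^*$ |
|---|---|---|---|
| $U_\pm$ | clock | joined to each other with density $1$ | $\pm1$ |
| $W_\pm$ | attenuated clock | tied with weight $\epsilon$ and tilt $\mp\rho_W$ | $\pm\kappa$ |
| $S$ | sensor | joined to each of $W_\pm$ with density $\epsilon\zeta/2$ | $0$ |
| $I_\pm$ | inverter | tied with weight $\epsilon\zeta^9$ and tilt $0$; joined to $S$ with density $\epsilon\zeta^9$ | $\pm\tau$ |
| $D$ | driver | tied with weight $\epsilon\zeta^4$ and tilt $\rho_D$; joined to each of $I_\pm$ with density $\epsilon\zeta^{10}/2$ | $0$ |

This graph is connected and contains triangles, so it is ergodic.

For later use, we allow it to be an induced subgraph of a larger graph without isolated nodes, whose other nodes are called *outer*. The larger graph and an input $x^0$ are *admissible* if the following hold.

- **(A1)** At most a fraction $\eta$ of the neighbors of any pacemaker node are outer.
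- **(A2)** At least a fraction $\zeta$ of the neighbors of any outer node lie in $U_+\cup U_-\cup W_+\cup W_-$.
- **(A3)** On the pacemaker, $|x_i^0-x_i^*|\le\eta$. For each node with outer neighbors, the attention-weighted mean of $|x_j^0|$ over those neighbors is at most $2$.

Let $\phi_l=(-1)^l$. Define the amplitude $\beta_l$ and the offset $\theta_l$ by requiring the mean of $x^l$ on $U_\pm$ to be $\beta_l(\theta_l\pm\phi_l)$. Put $z^l=x^l/\beta_l$.

**Lemma 2.** *For an admissible graph and input, every $\eta$-orbit has $\beta_0=1+O(\eta)$ and satisfies, for all $l\ge0$,*

$$1-3\epsilon\le\beta_{l+1}/\beta_l\le1-\epsilon,\qquad\|z^{l+1}\|_\infty\le2,$$

$$z_i^l=\pm\phi_l+O(\kappa)\ \text{ on }U_\pm,\qquad|z_i^l|\le2\kappa\ \text{ on }W_\pm.$$

To deduce Theorem 2, take no outer nodes and the open cube of radius $\eta$ around $x^*$. The blocks $U_\pm$ always have opposite signs, so the orbit survives. Each contains one eighth of the nodes, and their means differ by $2\beta_l$. Hence $\gamma(x^l)\ge\beta_l/2\ge\|x^l\|_\infty/4$.

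### D.2 Proof of Lemma 2

Let $\theta^*=(2+\tau)\kappa/3$, so that $\tau\kappa<\theta^*<\kappa$. Call layer $l$ *good* if the following hold.

- **(G1)** $\beta_l>0$ and $|\theta_l|\le\theta^*$.
- **(G2)** $|z_i^l|\le2$ on the pacemaker, and every attention-weighted mean of $|z_j^l|$ over the outer neighbors of a node is at most $2$.
- **(G3)** The sign is $\pm\phi_l$ on $U_\pm\cup W_\pm$ and $\pm1$ on $I_\pm$. Also $|z_i^l|\le2\kappa$ on $W_+\cup W_-\cup S$.

We prove by induction that every layer is good and satisfies

$$z_i^l=\theta_l\pm\phi_l+O(\epsilon)\ \text{ on }U_\pm,\qquad z_i^l=\theta_l\pm\kappa\phi_l+O(\epsilon)\ \text{ on }W_\pm.\tag{3}$$

The constants in (3) do not accumulate. The first estimate at layer $l+1$ will follow from goodness alone, and the second from goodness and the first estimate at layer $l$.

Layer $0$ has these properties by (A3). Assume them up to layer $l$, and write $\theta,\phi,z$ for $\theta_l,\phi_l,z^l$. By (A1) and (G2), the outer neighbors, the rounding of degrees and the orbit error together change $x_i^{l+1}/\beta_l$ by $O(\eta)$ at any pacemaker node. We may therefore compute with the nominal densities.

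**Step 1: the clock.** A node $i\in U_\pm$ sees all of $U_\mp$, with weight $1-\tau$ and mean value exactly $\theta\mp\phi$. Its neighbors in $W_+\cup W_-$ have values $O(\kappa)$ and total weighted density

$$\tfrac\epsilon2\big[(1-\rho_W)(1+\tau)+(1+\rho_W)(1-\tau)\big]=\epsilon(1-\tau^2)+O(\epsilon\kappa).$$

The inverter contributes $O(\epsilon\zeta^9)$. Expanding the quotient, with second-order error $O(\epsilon^2)$, gives

$$\frac{x_i^{l+1}}{\beta_l}=\theta\mp\phi\big(1-(1+\tau)\epsilon\big)+\frac{\epsilon\zeta^4}{1-\tau}\cdot\frac{1\pm\rho_D}2\operatorname*{avg}_{j\in\mathcal N_i\cap D}w_{ij}(z_j\pm\phi)+O(\epsilon\kappa).\tag{4}$$

Averaging over each clock block yields

$$\beta_{l+1}/\beta_l=1-(1+\tau)\epsilon+O(\epsilon\zeta^4),\qquad\theta_{l+1}=\theta+O(\epsilon\zeta^4).\tag{5}$$

This proves the amplitude bounds, and the clock signs and the first part of (3) at layer $l+1$. From now on, passing from $x^{l+1}/\beta_l$ to $z^{l+1}$ costs a factor $1+O(\epsilon)$.

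**Step 2: the attenuated clock and the sensor.** A node of $W_\pm$ has sign $\pm\phi$ and tilt $\mp\rho_W$. By (2), its weighted average over the clock is

$$\theta\mp\phi\,\frac{\rho_W-\tau}{1-\rho_W\tau}+O(\epsilon)=\theta\mp\kappa\phi+O(\epsilon).$$

Its neighbors in $S$ have relative weight $O(\zeta)$ and values $O(\kappa)$. They change this average by $O(\zeta\kappa)=O(\epsilon)$. This proves the second part of (3). Since $|\theta|\le\kappa-(1-\tau)\kappa/3$, it also proves (G3) on $W_\pm$.

For $i\in S$, the inverter has relative weight $O(\zeta^8)=O(\epsilon)$. Hence

$$z_i^{l+1}=\tfrac12\sum_\pm(1\pm\tau s_i^l\phi)(\theta\pm\kappa\phi)+O(\epsilon)=\theta+\tau\kappa s_i^l+O(\epsilon).\tag{6}$$

This proves (G3) on $S$.

**Step 3: the inverter.** Let $i\in I_\pm$, and let $\bar w_i$ be the mean of its weights toward $S$. Divide its numerator and denominator by $\epsilon\zeta^9m$. The clock contributes $\pm\tau+O(\kappa)$ to the numerator and $1$ to the denominator. The sensor contributes $O(\zeta)$ and $\bar w_i$, and the driver contributes $O(\zeta)$ to each. Thus $z_i^{l+1}=\pm\tau/(1+\bar w_i)+O(\zeta)$, which completes (G3).

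If all of $S$ has sign $a\in\{\pm1\}$ at layer $l$, then

$$z_i^{l+1}=\frac{\pm\tau}{2\pm\tau a}+O(\zeta)\quad\text{on }I_\pm.\tag{7}$$

When the inverter has these values, we say that it *stores* $a$.

**Step 4: the driver.** Suppose that the inverter stores $a$ at layer $l$. Let $i\in D$ have sign $s\in\{-1,0,1\}$, and divide its numerator and denominator by $\epsilon\zeta^4m$. By (2), the clock contributes $\rho_D\phi+\tau s+O(\kappa)$ to the numerator. The inverter contributes

$$\frac f2\left[\frac{(1+\tau s)\tau}{2+\tau a}-\frac{(1-\tau s)\tau}{2-\tau a}\right]+O(f\zeta)=\xi f(2s-a)+O(\kappa).$$

Since $\rho_D=\tau+2\xi f$, we obtain

$$z_i^{l+1}=\frac{\rho_D(\phi+s)-\xi fa+O(\kappa)}{1+\tau^2s\phi+O(\zeta)}.\tag{8}$$

As $\kappa=\zeta f$, this has two consequences.

- **(D1)** If $\phi=-a$ or $s=-a$, then $a(\phi+s)\le0$, so the new sign is $-a$.
- **(D2)** If $s=\pm1$, the new value is $\frac h2(\phi+s)+O(\zeta)$. If $s=-\phi$, it is $O(f)$.

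**Step 5: boundedness.** Steps 1 to 3 give $|z_i^{l+1}|\le2$ on every block except $D$. The bound holds on $D$ because all but $O(f)$ of its attention goes to the clock.

By (A2), an outer node places at least $e^{-2t}\zeta$ of its attention on pacemaker nodes with $|z_j|\le3/2$. With (G2), this gives

$$|z_i^{l+1}|\le\big(2-\tfrac12e^{-2t}\zeta+O(\eta)\big)\big(1+O(\epsilon)\big)\le2.$$

Hence $\|z^{l+1}\|_\infty\le2$, which implies (G2).

**Step 6: the offset.** Suppose that $|\theta_{l+1}|>\theta^*$, and let $a=\operatorname{sgn}\theta_{l+1}$. We have $\theta_0=O(\eta)$, and by (5) each step changes the offset by $O(\zeta^5\kappa)$. Therefore $l\ge5$ and

$$a\theta_k\ge\tau\kappa+\tfrac13(1-\tau)\kappa\qquad(l-5\le k\le l).$$

By (6), all of $S$ has sign $a$ at layers $l-4,\dots,l$. By (7), the inverter stores $a$ at layers $l-3,\dots,l$. One of $\phi_{l-3},\phi_{l-2}$ equals $-a$. Repeated use of (D1) shows that all of $D$ has sign $b=-a$ at layers $l-1$ and $l$. By (D2), its values at layer $l$ are $v+O(\zeta)$, where $v=\frac h2(b-\phi)$.

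Average (4) over $U_+\cup U_-$ and apply (2). The left side averages to $\theta_{l+1}\beta_{l+1}/\beta_l=\theta_{l+1}+O(\epsilon\kappa)$, so

$$\theta_{l+1}-\theta_l=\frac{\epsilon\zeta^4}{2(1-\tau)}\Big[(1+\tau^2b\phi)v+\tau(\phi+b)+O(\zeta)\Big].$$

The bracket is $2\tau b+O(\zeta)$ if $\phi=b$, and $(1-\tau^2)hb+O(\zeta)$ if $\phi=-b$. In both cases its sign is $b=-a$. Thus $a\theta_{l+1}<a\theta_l\le\theta^*$, a contradiction. This proves (G1) and completes the induction. ∎

## E Proof of Theorem 3

By homogeneity, rescale so that $M:=\mathbb E|X_1|=(1-\tau)/2$. Then $\mu\le M$ and $\sigma\le\sqrt{\pi/2}\,M$. We may decrease $\delta$, so assume $\delta\le1$. In case (b), assume also that $\lambda\mu-\tau M\ge2\delta$ for large $n$. We choose $\zeta$ small in terms of $t$ and $\delta$, and then take $n$ large enough to absorb all $o(1)$ terms into $O(\kappa)$.

**Construction.** Let $k=\lfloor\delta d/2\rfloor$ and $m=\lceil\sqrt{2nk/\eta}\,\rceil\ge k$. Add a pacemaker with block size $m$ and input $x^*$. It has $8m=O(\sqrt{nd})$ nodes. Join each original node $i$ to the nodes numbered $(i-1)k+1,\dots,ik$ modulo $m$ in both $U_+$ and $U_-$. Each clock node gains $nk/m+O(1)\le\eta m$ neighbors, so (A1) holds.

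**Concentration.** Let $\mathcal N_i^p$ and $\mathcal N_i^q$ be the original neighbors of $i$ in its own class and in the other class. Let $\chi_i=\operatorname{sgn}(y_iX_i)$ and $\bar\chi=\mathbb E\chi_i\in[0,1]$. With probability $1-o(1)$, the following hold uniformly.

- Both classes have size $(\frac12+o(1))n$, and $|\mathcal N_i^p|$ and $|\mathcal N_i^q|$ equal $(1+o(1))d(1\pm\lambda)/2$, respectively.
- On every $\mathcal N_i^p$, every $\mathcal N_i^q$ and the outer neighborhood of every clock node, the means of $y_jX_j$, $|X_j|$ and $\chi_j$ are within $o(1)$ of $\mu$, $M$ and $\bar\chi$.

The first statement follows from Chernoff bounds. For the second, the variables $y_jX_j$ are i.i.d. and independent of the graph and labels. All three statistics are sub-Gaussian with bounded parameter, and there are $O(n)$ sets, each of size $\Omega(\log^2n)$. A union bound applies.

On this event (A2) holds. So does (A3), because each weighted mean there is at most $\frac{1+\tau}{1-\tau}(M+o(1))\le2$. Hence Lemma 2 applies.

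**Propagation.** Put $e_0=\delta\tau/6$. Call layer $l$ *aligned* if all original nodes have the correct sign and there is an $a\in[0,1]$ such that the mean of $y_jz_j^l$ on every $\mathcal N_i^p$ and every $\mathcal N_i^q$ is within $e_0$ of $a$.

Suppose that layer $l$ is aligned, and call these means $a_i^p$ and $a_i^q$. Using (2) with $\rho=0$ for the clock neighbors,

$$y_iz_i^{l+1}=\frac{\frac12(1+\tau)(1+\lambda)a_i^p-\frac12(1-\tau)(1-\lambda)a_i^q+\delta\tau}{1+\tau\lambda+\delta}+O(\kappa).$$

Define

$$a'=\frac{(\tau+\lambda)a+\delta\tau}{1+\tau\lambda+\delta}\in[2e_0,1].$$

For small $\zeta$,

$$|y_iz_i^{l+1}-a'|\le(1-\delta/3)e_0+O(\kappa)\le e_0.$$

Thus layer $l+1$ is aligned, and $y_iz_i^{l+1}\ge e_0$ for every original node.

**Initialization.** In case (a), with probability $1-o(1)$ we have $y_iX_i=(1+o(1))\mu$ for all $i$. So layer $0$ is aligned with $a=\mu$.

In case (b), use $w_{ij}X_j=X_j+\tau s_i^0|X_j|$ and the concentration event to get

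$$y_iz_i^1=v(\chi_i)+O(\kappa),\qquad v(\chi)=\frac{\lambda\mu+\tau\chi(M+\delta)}{1+\tau\lambda\bar\chi\chi+\delta}.$$

Both $v(1)$ and $v(-1)$ lie in $[\delta/3,1]$, so $y_iz_i^1\ge e_0$. On $\{\pm1\}$ the function $v$ is affine, so its neighborhood means are $\mathbb Ev(\chi_1)+o(1)$. Layer $1$ is therefore aligned.

**Conclusion.** In both cases, $y_ix_i^l\ge e_0\beta_l$ for every original node and every $l\ge1$. Each class contains a constant fraction of the $N=O(n)$ nodes, so $\gamma(x^l)\ge2c\beta_l\ge c\|x^l\|_\infty$ for a constant $c>0$. Lemma 2 also gives $\gamma(x^l)\le2\beta_l\le2e^{-\epsilon l}$. Finally, the empirical variance of $X$ is $\mu^2+\sigma^2+o(1)\ge M^2/2$ with probability $1-o(1)$. Hence $\gamma(x^0)$ is bounded below by a positive constant, which proves the remaining inequality. ∎

## F Proof of Theorem 4

**Part 1.** The attention matrix depends only on the sign vector, and it fixes $\mathbf 1$. If $x$ and $x+c\mathbf 1$ have the same predictions up to depth $L$, their features at that depth are therefore $x^L$ and $x^L+c\mathbf 1$. If the common prediction $s^L$ is not constant, both vectors have minimum at most $0$ and maximum at least $0$. By (1),

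$$|c|\le\operatorname{osc}(x^L)\le Ce^{-rL}\operatorname{osc}(x).\tag{9}$$

**Part 2.** Fix a bounded cube and a word $(s^0,\dots,s^L)$ with $s^L$ not constant. By (9), the inputs in the cube that produce this word meet each line parallel to $\mathbf 1$ in a set of diameter $O(e^{-rL})$. By Fubini's theorem, their volume is at most $C'e^{-rL}$, where $C'$ depends on neither $L$ nor the word.

Under a bounded density supported in the cube, each such word has probability at most $C''e^{-rL}$. Together these words have probability at least $\alpha$. The entropy is therefore at least $\alpha(rL-\log C'')$.

**Part 3.** For $L\ge k$, the number of words $(s^0,\dots,s^L)$ with $s^{l+k}\ne s^l$ for at most $\delta_0L$ indices $l$ is at most

$$3^{Nk}\sum_{j\le\delta_0L}\binom Lj3^{Nj}\le3^{Nk}e^{rL/2},$$

provided $\delta_0$ is small in terms of $N$ and $r$. The surviving inputs in a cube that produce such a word thus have volume $O(3^{Nk}e^{-rL/2})$. This is summable in $L$. Apply the Borel–Cantelli lemma, and take a countable union over $k$ and over cubes. ∎

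## G Proof of Theorem 5

Here $\zeta$ and the implied constants may also depend on $\Delta$.

**Construction.** Take a pacemaker with $m=km_0$, where $m_0=\lceil\zeta^{-48}\rceil$, and let $\nu=\eta/k$. For each gate $g$, add five blocks $S_g,I_{g,+},I_{g,-},D_g,R_g$ of size $m$.

- Join $S_g,I_{g,\pm},D_g$ to one another and to $U_\pm,W_\pm$ as $S,I_\pm,D$ are joined, with all densities multiplied by $\nu$.
- Tie $R_g$ with weight $\nu\epsilon$ and tilt $0$, and join it to $S_g$ with density $\nu\epsilon\zeta^7$.
- For every $g'\in\mathrm{In}(g)$, join $D_{g'}$ to $S_g$ with density $\nu\epsilon\zeta^6$.

All densities satisfy $\omega m\ge1/(2\eta)$. The graph is ergodic and has $O(k^2)$ nodes. Let $v_g$ be any node of $D_g$.

The input is $x^*$ on the pacemaker, $-\kappa$ on $S_g$, $\pm\tau/(2\mp\tau)$ on $I_{g,\pm}$, $fb_g$ on $D_g$, and $-\tau$ on $R_g$. The fraction of outer neighbors is $O(\eta\epsilon)$ on $U_\pm$ and $O(\eta\zeta)$ on $W_\pm$, which gives (A1). Condition (A2) is immediate, and (A3) holds for every input within $\eta$ of this one. Lemma 2 applies, so the orbit survives.

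**Local rules.** By (2) and induction, $R_g$ has values $-\tau+O(\zeta)$ at every layer.

For $i\in S_g$, divide the numerator and denominator by $\nu\epsilon\zeta m$. The denominator is bounded above and below by positive constants. Including the orbit error, the numerator is

$$\zeta^5\sum_{g'\in\mathrm{In}(g)}\operatorname*{avg}_{j\in\mathcal N_i\cap D_{g'}}w_{ij}z_j+\zeta^6\operatorname*{avg}_{j\in\mathcal N_i\cap R_g}w_{ij}z_j+O(\zeta^7).$$

In particular, the values on $S_g$ are always $O(\zeta^5)$. Call a driver *high* if its values are $h+O(\zeta)$ and *low* if they are $O(f)$. Suppose that each input driver of $g$ is high or low. Then $S_g$ becomes positive if at least one is high, and negative if all are low.

Step 3 of Appendix D.2 needed only that the sensor values are $O(\zeta)$. Hence $I_{g,\pm}$ keeps its sign and obeys (7). In Step 4, the additional edges of $D_g$ have relative density $O(\zeta^2)$ and lead to values $O(\zeta^5)$. They add $O(\kappa)$ to the numerator and $O(\zeta^2)$ to the denominator. Thus (8), (D1) and (D2) hold for $D_g$.

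**Simulation.** We claim that at every even layer $l$, each $D_g$ is low with a common sign $b_g^l$, each $S_g$ has a common sign $a_g^l$, and each gate inverter stores $-1$. This holds at $l=0$ with $b^0=b$.

In the step from layer $l$, we have $\phi=1$. By (D1) and (D2), each $D_g$ becomes positive, and it is high if $b_g^l=1$ and low otherwise. Each $S_g$ becomes negative, because all drivers were low. The inverter of $g$ now stores $a_g^l$.

In the step from layer $l+1$, we have $\phi=-1$, and every driver has sign $-\phi$. By (D1) and (D2), $D_g$ becomes low with sign $-a_g^l$. The sensor $S_g$ takes the sign $-F(b^l)_g$, and the inverter again stores $-1$.

This proves the claim, with $b^{l+2}=-a^l$ and $a^{l+2}=-F(b^l)$. Hence $b^{l+4}=F(b^l)$.

**Hardness.** Fix a polynomial-space Turing machine for a PSPACE-complete language. Assume that it halts with its answer in the first cell and then keeps its configuration. On a given input, it is a cellular automaton with a fixed local rule on polynomially many cells.

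Store each bit of the configuration together with its negation. Each new literal is a bounded-size formula in conjunctive normal form in nearby old literals, and

$$\bigwedge_c\bigvee_{\ell\in c}\ell=\operatorname*{NOR}_c\Big(\operatorname*{NOR}_{\ell\in c}\ell\Big).$$

Two steps of a bounded-degree NOR network therefore perform one step of the machine. The answer is the prediction of one marked node at depth $8K$, where $K$ is an exponential bound on the running time.

The reduction runs in polynomial time for every fixed real $t>0$. We may use degree $k\lceil\omega m_0\rceil$ for a pacemaker density $\omega$, and degree $\lceil\eta\omega m_0\rceil$ for a gate density $\nu\omega$. The finitely many input values may be replaced by rationals within $\eta$. Only finitely many constants then depend on $t$. ∎
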